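# On the Failure of Global Convergence of Primal-Dual Interior Point Linear Programming Algorithms with Little or No Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tapia and Dennis obtained fast local convergence for the primal-dual interior point method by phasing out centering and stepping close to the boundary. They also reported reasonable global behavior with no centering at all. We show that the uncentered method is not globally convergent for any fixed step fraction. We give one nondegenerate linear program, with four constraints and eight variables, on which for every fraction $\tau\in(0,1)$ the method converges to a nonoptimal point from some strictly feasible starting point. The same holds for all nearby data. It also holds for every continuous parameter rule whose fractions stay above a constant greater than $1/2$ and whose barrier parameter is at most a constant times the smallest complementarity product.

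We then consider the uncentered method with fractions $\theta\hat\alpha_k^{\nu}(k+1)^{-\gamma}$, where $\hat\alpha_k$ is the step to the boundary, $0<\theta<1$ and $\nu,\gamma\ge0$. It closes the duality gap on every linear program from every strictly feasible point if and only if $\nu+2\gamma\ge1$ and $\gamma\le1$. Starting on the central path does not change this threshold. Finally, for arbitrary nonsummable fractions, the uncentered method can fail only at points where a weighted path has third-order contact with the boundary.

**Keywords:** Linear programming, Primal-dual interior point algorithms, Primal-dual affine scaling, Damped Newton's method, Centering, Global convergence.

## 1 Introduction

We are concerned with the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}
$$

where $A$ is $m\times n$ of rank $m$, and with its dual, whose slack vector is $y=c-A^T\lambda\ge0$. A pair $z=(x,y)>0$ that satisfies the primal and dual equations is *strictly feasible*. Its duality gap is $x^Ty$. It lies on the *central path* when the $n$ products $[x]_i[y]_i$ are equal.

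The primal-dual method of Megiddo [8] and of Kojima, Mizuno and Yoshise [6] computes the Newton direction toward the central point with barrier parameter $\sigma x^Ty/n$. In its simplest form it then moves a fraction $\tau$ of the way to the boundary. Zhang, Tapia and Dennis [22] showed, under suitable assumptions, that convergent iterates converge fast when $\tau\to1$ and $\sigma\to0$. They interpreted centering as a device for globalizing Newton's method. Their experiments left it unclear whether the device is needed, since the method behaved reasonably even with $\sigma=0$. They attributed this to the mild nonlinearity of the optimality conditions.

Later work secured global convergence by adding safeguards. Zhang and Tapia [21], Ye, Güler, Tapia and Zhang [20], and Mehrotra [9] combined polynomial complexity with fast local convergence by controlling centrality. The method with $\sigma=0$ is known as primal-dual affine scaling. Monteiro, Adler and Resende [11] proved it polynomial with very short steps from a centered point. Mizuno and Nagasawa [10] and Tunçel [16] controlled its steps with a potential function. Closest to our setting, Kojima, Megiddo and Mizuno [5] obtained global convergence from the step to the boundary alone, by cutting the step to the order of its square when it is small. To our knowledge, global convergence of the uncentered method with a fixed fraction has been neither proved nor disproved.

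The known failures concern other methods or other problem classes. Primal affine scaling converges for fractions up to $2/3$ (Tsuchiya and Muramatsu [15]), and for every fraction on nondegenerate problems [18]. Mascarenhas [7] showed that it can fail with the fraction $0.999$. Failures are also known for semi-infinite programs [17], for primal-dual affine scaling on semidefinite programs [12], for nonconvex programs [19], and for a second-order corrector method [3]. Chaotic behavior of a different primal-dual scaling direction is studied in [2].

The primal theory suggests that a small fraction, or nondegeneracy, should be enough for the primal-dual method too. We prove that even both together are not enough. Nor does the failure disappear if the barrier parameter is tied to the smallest complementarity product, as suggested after Theorem 3.4 of [22].

Section 2 states the algorithm and expands two consecutive Newton steps. Section 3 constructs the nonconvergent examples. Section 4 finds the exact threshold for global convergence in a two-parameter family of step rules. Section 5 shows that every failure of the uncentered method with nonsummable fractions requires a high-order tangency. Section 6 contains concluding remarks.

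## 2 The Algorithmic Framework

Write $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$, let $e$ be the vector of ones, and put

$$
\mathcal Z=\ker A\times\operatorname{range}A^T,\qquad \mu=\frac{x^Ty}{n},\qquad \eta=\frac{\mu}{\min(XYe)}.
$$

For $\sigma\in[0,1)$, the search direction is the unique $\Delta z=(\Delta x,\Delta y)\in\mathcal Z$ with

$$
Y\Delta x+X\Delta y=\sigma\mu e-XYe. \tag{2.1}
$$

With $p=X^{-1}\Delta x$ and $q=Y^{-1}\Delta y$, the step to the boundary is $\hat\alpha=-1/\min(p,q)$. The following is Algorithm 1 of [22].

**Algorithm 1** *Start from a strictly feasible $z_0$. For $k=0,1,\dots$, choose $\sigma_k\in[0,1)$ and $\tau_k\in(0,1)$, and set*

$$
z_{k+1}=z_k+\alpha_k\Delta z_k,\qquad \alpha_k=\tau_k\hat\alpha_k .
$$

Since $\Delta x^T\Delta y=0$, we have $\mu_{k+1}=(1-\alpha_k(1-\sigma_k))\mu_k$. When $\sigma=0$,

$$
p+q=-e,\qquad \sum_i[x]_i[y]_i\big([p]_i^2+[q]_i^2\big)=n\mu,\qquad (n\eta)^{-1/2}\le\hat\alpha\le1. \tag{2.2}
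$$

In that case the gap tends to zero if and only if $\sum\alpha_k=\infty$.

The map $G(z)=XYe$ is quadratic, and it is convenient to record this in a product on $\mathcal Z$. Let $z>0$ be arbitrary, feasible or not. For $u=(u_x,u_y)$ and $w$ in $\mathcal Z$, put

$$
J_zu=Yu_x+Xu_y,\qquad B(u,w)=\tfrac12(u_x\circ w_y+w_x\circ u_y),
$$

where $\circ$ is the componentwise product. Then $G(z+u)=G(z)+J_zu+B(u,u)$, and $J_z:\mathcal Z\to\mathbf R^n$ is invertible. Define

$$
u*w=-J_z^{-1}B(u,w),\qquad F=F_1=-J_z^{-1}G(z),\qquad F_{j+1}=F*F_j .
$$

These objects are analytic in $z$, and $F$ is the uncentered Newton direction. The product is commutative but in general not associative. We have

$$
J_{z+u}w=J_z(w-2u*w). \tag{2.3}
$$

The *weighted path* through $z$ (see [8, 11]) is the curve $z(\varepsilon)=z+u(\varepsilon)$ with $u(\varepsilon)\in\mathcal Z$, $u(0)=0$ and $G(z(\varepsilon))=(1-\varepsilon)G(z)$. Equivalently, $u=\varepsilon F+u*u$. Write $u(\varepsilon)=\sum_{j\ge1}\varepsilon^jC_j(z)$. Then

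$$
C_1=F_1,\qquad C_2=F_2,\qquad C_3=2F_3,\qquad C_4=4F_4+F_2*F_2 .
$$

The weighted path through $z(\varepsilon)$ is $\varepsilon'\mapsto z(\varepsilon+(1-\varepsilon)\varepsilon')$. Therefore

$$
C_j(z(\varepsilon))=\frac{(1-\varepsilon)^j}{j!}\,z^{(j)}(\varepsilon),\qquad DC_j[F]=(j+1)C_{j+1}-jC_j. \tag{2.4}
$$

**Proposition 2.1** *For small $\alpha$, let $z^+=z+\alpha F(z)$ and $R(z,\alpha)=\sum_{j\ge0}(2\alpha)^jF_{j+2}(z)$. Then*

$$
F(z^+)=(1-\alpha)F(z)+\alpha(2-\alpha)R(z,\alpha). \tag{2.5}
$$

*Moreover, for small $\alpha,\beta\ge0$ and locally uniformly in $z$,*

$$
\begin{aligned}
R(z^+,\beta)-(1-\alpha)^2R(z,\alpha)={}&(2\alpha+\beta)C_3+4\beta^2F_4\\
&+\alpha(\alpha+\beta)(4C_4-3C_3)+O((\alpha+\beta)^3),
\end{aligned}\tag{2.6}
$$

*where the right-hand side is evaluated at $z$.*

**Proof:** We have $G(z^+)=(1-\alpha)G(z)+\alpha^2B(F,F)$. By (2.3),

$$
F(z^+)=(I-2\alpha F*)^{-1}\big((1-\alpha)F_1+\alpha^2F_2\big),
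$$

and the Neumann series gives (2.5). In the same way, $F_2(z^+)=(I-2\alpha F*)^{-1}(F(z^+)*F(z^+))$, with all products taken at $z$. By (2.5),

$$
F(z^+)*F(z^+)=(1-\alpha)^2F_2+(4\alpha-6\alpha^2)F_3+\alpha^2(8F_4+4F_2*F_2)+O(\alpha^3).
$$

Hence

$$
F_2(z^+)=(1-\alpha)^2F_2+(3\alpha-5\alpha^2)C_3+4\alpha^2(F_4+C_4)+O(\alpha^3).
$$

Up to cubic terms, (2.4) and the definition of $R$ give

$$
\begin{aligned}
R(z^+,\beta)&=F_2(z^+)+\beta C_3+\alpha\beta(4C_4-3C_3)+4\beta^2F_4,\\
(1-\alpha)^2R(z,\alpha)&=(1-\alpha)^2F_2+(\alpha-2\alpha^2)C_3+4\alpha^2F_4 .
\end{aligned}
$$

Subtraction gives (2.6). □

The vectors $F_1,F_2,F_3$ are multiples of Taylor coefficients of the weighted path. The vector $F_4$ need not be, and this is the source of the failure.

## 3 Convergence to a Nonoptimal Point

Consider the linear program with constraint matrix, right-hand side and cost

$$
\begin{bmatrix}1&1&0&0&0&0&0&1\\0&0&1&1&0&0&0&-1\\0&0&0&0&1&1&0&1\\0&0&0&0&0&0&1&1\end{bmatrix},\quad
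b=\begin{pmatrix}3\\3\\7\\1\end{pmatrix},\quad
c=(45,18,60,30,10,3,15,0)^T. \tag{3.1}
$$

It is a minimum cost flow problem on a five-cycle with three doubled arcs. Its feasible set is bounded. Its unique solution is $(0,2,0,4,0,6,0,1)^T$, with value $174$.

Every primal vertex has four positive components. Every dual feasible $y$ has $[y]_1,[y]_3,[y]_5>0$ and $[y]_2-[y]_4+[y]_6+[y]_7-[y]_8=6$, so it has at most four zero components. Thus the problem is primal and dual nondegenerate.

**Theorem 3.1** *There is a neighborhood of the data (3.1) such that the following holds for every linear program with data in it. Assume that*

1. *for each $k$, $\sigma_k$ and $\tau_k$ are continuous functions of the strictly feasible pairs $z_0,\dots,z_k$;*
2. *these functions satisfy $\sigma_k\eta_k\le\Sigma$ for a constant $\Sigma$;*
3. *they satisfy $\tau_{\min}\le\tau_k\le\tau_{\max}\le1$, where $(1-\tau_{\min})(1+\tau_{\max})<1$.*

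*Then there is a strictly feasible starting point from which Algorithm 1 converges to a pair with positive duality gap. For (3.1) itself the limit is*

$$
x=(1,2,2,1,6,1,1,0)^T,\qquad y=c,
$$

*with primal value $309$ and dual value $0$.*

Assumption 3 holds for every constant fraction in $(0,1)$. It also holds whenever $\tau_{\min}>1/2$.

We first explain the idea. The last primal variable and its dual slack will both be tiny, and they will take turns blocking the step. Over two iterations each is multiplied by about $(1-\tau)(1+\tau)<1$. For this to continue, the Newton direction of the remaining variables must leave the last dual slack almost unchanged at every iteration. By (2.6), this can be arranged by steps that balance the $C_3$ term against the $F_4$ term. Where the $C_3$ term tends to zero, these steps are summable. Prescribing the blocking pattern and then solving for the orbit is in the spirit of the anti-integrable limit in dynamics [1].

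In the rest of this section and in the construction of Section 4, the constraint matrix is written $[A\ \ a]$, with $A$ of full row rank. We call the variables belonging to $A$ the *core*. The symbols $z,\mathcal Z,F_j,C_j,R$ refer to the core. The last primal variable is $\xi$ and its dual slack is $\zeta$.

Given a core point $\bar z=(\bar x,\bar y)>0$, let $\mathrm{LP}(\bar z,a)$ be the program with right-hand side $A\bar x$ and cost $(\bar y,0)$. Put $h=A^T(AA^T)^{-1}a$ and $\ell(u)=h^Tu_y$. The linear constraints of this program and its dual are

$$
z+\xi(h,0)\in\bar z+\mathcal Z,\qquad \zeta=\ell(z-\bar z). \tag{3.2}
$$

The point $(z,\xi,\zeta)=(\bar z,0,0)$ is feasible and has a positive gap.

For an integer $d\ge2$, we call $(\bar z,a)$ a *trap of order $d$* if, at $\bar z$,

$$
\ell(C_1)=\dots=\ell(C_{d+2})=0,\qquad (-1)^d\,\ell(C_{d+3})\,\ell(F_4)<0. \tag{3.3}
$$

The proof of Theorem 3.1 uses four lemmas. The first two produce traps, and the other two produce iterates that converge to a trap.

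Our cores are direct sums of *single blocks*, with matrix $[1]$, and *double blocks*, with matrix $[1\ \ 1]$. All objects of Section 2 split over the blocks. For a single block put $f=y$. For a double block with components $x_1,x_2,y_1,y_2$ put

$$
f=\frac{x_1+x_2}{x_1/y_1+x_2/y_2},\qquad \pi_i=\frac f{y_i},\qquad S=(1-\pi_1)(\pi_2-1),\qquad T=\pi_1\pi_2,
$$

and let $P=T-S$ and $Q=ST$. Define $\phi(\varepsilon)=\sum_{j\ge2}\phi_j\varepsilon^j$ by $\phi=\varepsilon^2+P\varepsilon\phi-Q\phi^2$. Thus

$$
\phi_2=1,\qquad\phi_3=P,\qquad\phi_4=P^2-Q,\qquad\phi_5=P^3-3PQ .
$$

**Lemma 3.1** *On a double block, $2F*F_2=PF_2$, $F_2*F_2=-QF_2$ and $u(\varepsilon)=\varepsilon F+\phi(\varepsilon)F_2$. For a direct sum of blocks indexed by $l$,*

$$
\ell(C_1)=-\sum_l[a]_lf_l,\qquad \ell(C_j)={\sum_l}'[a]_l(fS\phi_j)_l\ \ (j\ge2),\qquad 4\ell(F_4)={\sum_l}'[a]_l(fSP^2)_l,
$$

*where the primed sums run over the double blocks.*

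**Proof:** On a single block, $F=(0,-f)$ and $B=0$.

On a double block, the elements of $\mathcal Z$ are $u=((\chi_u,-\chi_u),(-\lambda_u,-\lambda_u))$. Hence

$$
u*w=\tfrac12(\chi_u\lambda_w+\chi_w\lambda_u)\,g,\qquad g=J_z^{-1}(1,-1)^T .
$$

Solving the two $2\times2$ systems gives

$$
\lambda_F=f,\qquad \chi_F=x_1(\pi_1-1),\qquad \lambda_g=\frac{\pi_2-\pi_1}{x_1+x_2},\qquad \chi_g=\frac{f}{y_1y_2}.
$$

Since $x_1\pi_1+x_2\pi_2=x_1+x_2$, we have $\chi_F\lambda_g=-S$. Also $\chi_g\lambda_F=T$. Now $F_2=\chi_F\lambda_Fg$, which gives $\lambda_{F_2}=-fS$ and the two product formulas. Substitution in $u=\varepsilon F+u*u$ gives the equation for $\phi$.

The sums follow because $\ell(u)=-\sum_l[a]_l(\lambda_u)_l$ on $\mathcal Z$. □

**Lemma 3.2** *The program (3.1) is $\mathrm{LP}(\bar z,a)$ for a trap of order $2$. So is every program with sufficiently close data, after a combination of the constraint rows is subtracted from its cost.*

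**Proof:** Take $\bar x=(1,2,2,1,6,1,1)^T$, $\bar y=(45,18,60,30,10,3,15)^T$ and $a=(1,-1,1,1)^T$. The single block has $f=15$. The double blocks have the following values.

| block | $f$ | $\pi_1,\pi_2$ | $S$ | $P$ | $64Q$ | $64\phi_4$ | $128\phi_5$ |
|---|---|---|---|---|---|---|---|
| 1 | 45/2 | 1/2, 5/4 | 1/8 | 1/2 | 5 | 11 | 1 |
| 2 | 45 | 3/4, 3/2 | 1/8 | 1 | 9 | 55 | 74 |
| 3 | 15/2 | 3/4, 5/2 | 3/8 | 3/2 | 45 | 99 | 27 |

We have $\sum[a]_lf_l=0$, and the weights $[a]_lf_lS_l$ are $\frac{45}{16}(1,-2,1)$. Lemma 3.1 gives

$$
\ell(C_1)=\dots=\ell(C_4)=0,\qquad \ell(C_5)=-\tfrac{675}{256},\qquad 4\ell(F_4)=\tfrac{45}{32}.
$$

This is (3.3) with $d=2$.

For nearby data we need a nearby core point that satisfies the core equations and at which $\zeta,\ell(C_1),\dots,\ell(C_4)$ vanish. The strict inequality in (3.3) then persists. By the implicit function theorem, it suffices to show that for (3.1) these five functions have a derivative of rank five on $\mathcal Z$.

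Move the base point of the weighted path in a direction $w\in\mathcal Z$. By (2.3), the derivative of $z(\varepsilon)$ is $(1-\varepsilon)(I-2u(\varepsilon)*)^{-1}w$. So we must show that the Taylor coefficients $(g_0,\dots,g_4)$ of $\ell((I-2u(\varepsilon)*)^{-1}w)$ span $\mathbf R^5$ as $w$ varies.

The single block gives the constants. The part of $F$ in a double block gives a nonzero multiple of that block's $\phi'(\varepsilon)$, plus a constant. By the table, the three resulting vectors $(g_1,\dots,g_4)$ are independent and satisfy

$$
99g_1-176g_2+96g_3=0 .
$$

The part of $F_2$ in block 2 gives a nonzero multiple of

$$
(1-P\varepsilon+2Q\phi)^{-1}=1+\varepsilon+\tfrac{23}{32}\varepsilon^2+\tfrac5{32}\varepsilon^3+\cdots,
$$

which violates this relation. The rank is therefore five. □

Subtracting a combination of rows from the cost does not affect the iterates $(x,y)$.

We now construct the core iterates. Let $\mathcal K$ be either a single positive point or a closed ball of positive points with center $z^\circ$. The ball is needed only in Section 4. Suppose that $(\bar z,a(\bar z))$ is a trap of order $d$ for each $\bar z\in\mathcal K$, with $a(\cdot)$ continuous. Put

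$$
\kappa=\kappa(\bar z)=\frac34\binom{d+3}{3}\left|\frac{\ell(C_{d+3}(\bar z))}{\ell(F_4(\bar z))}\right| .
$$

Given $\Lambda$ and $N$, let $\Omega$ consist of all $\omega=(\bar z,\{t_k\},\{\delta_k\})$ with

$$
\bar z\in\mathcal K,\qquad \tfrac12\le t_k\le2,\qquad |t_{k+1}-t_k|\le\frac{\Lambda}{k+N},\qquad \|\delta_k\|\le(k+N)^{-7}.
$$

Here each $\delta_k$ has the dimension of $z$. The set $\Omega$ is convex, and it is compact in the product topology. To $\omega$ we associate sequences by

$$
s_0=N^{-1/(d-1)},\qquad \alpha_k=\kappa t_ks_k^d,\qquad s_{k+1}=s_k-\alpha_k, \tag{3.4}
$$

$$
z_k=\bar z-\sum_{j\ge k}\big(\alpha_jF(z_j)+\delta_j\big). \tag{3.5}
$$

In the next two lemmas, the constants in $O(\cdot)$ and $\asymp$ do not depend on $k$, $\omega$, $\Lambda$ or $N$.

**Lemma 3.3** *There is a $\Lambda$ such that the following hold for all large $N$.*

1. *Equations (3.4) and (3.5) define continuous functions $\alpha_k,z_k$ on $\Omega$, with*
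$$
s_k^{d-1}\asymp(k+N)^{-1},\qquad \sum_{j\ge k}\alpha_j=s_k,\qquad z_k=\bar z+O(s_k).
$$
2. *Let $\tilde\delta_k$ and $\rho_k$ be continuous vector and scalar functions on $\Omega$, bounded in norm by $(k+N)^{-7}$. Then for some $\omega\in\Omega$,*
$$
\delta_k=\tilde\delta_k(\omega)\quad\text{and}\quad\ell(F(z_k))=\rho_k(\omega)\qquad\text{for all }k.
$$
*If $\mathcal K$ is a ball, this $\omega$ also has $z_0=z^\circ$.*

**Proof:** For large $N$, the increments $s_{k+1}^{1-d}-s_k^{1-d}$ lie between two positive constants. This gives the assertions on $s_k$.

Fix a compact convex neighborhood of $\mathcal K$ in the positive orthant. For large $N$, the right-hand side of (3.5) is a uniform contraction, in the supremum norm, on sequences in this neighborhood. The tails of $\{\alpha_j\}$ and $\{\delta_j\}$ are uniformly small, so these sequences depend continuously on $\omega$ in the $\ell_1$ norm. Hence the solution of (3.5) is continuous in $\omega$. This proves part 1.

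Since $d\ge2$, we have $(k+N)^{-7}=O(s_k^{4d-1})$. Let $\Gamma(s)$ be the point with parameter $\varepsilon=1-\exp(s)$ on the weighted path through $\bar z$. By (2.4), $\Gamma'=-F(\Gamma)$. Thus $\Gamma(s_k)$ satisfies (3.5) with $O(\alpha_j^2)$ in place of $\delta_j$. Subtracting the two equations gives

$$
\sup_{j\ge k}\|z_j-\Gamma(s_j)\|=O\Big(\sum_{j\ge k}\alpha_j^2\Big)=O(s_k^{d+1}).
$$

Now (2.4) and (3.3) yield

$$
\ell(C_3(z_k))=-\tfrac43\kappa\,\ell(F_4(\bar z))\,s_k^d+O(s_k^{d+1}),\qquad \ell(C_4(z_k))=O(s_k^{d-1}). \tag{3.6}
$$

The second formula of (2.4) then gives $\ell(C_3(z_{k+1}))-\ell(C_3(z_k))=O(s_k^{2d-1})$. Also $s_{k+1}/s_k=1+O(s_k^{d-1})$. Consequently

$$
M_k=-\frac{3\,\ell(C_3(z_k))}{4\kappa s_k^d\,\ell(F_4(z_k))}
$$

satisfies

$$
M_k=1+O(s_k),\qquad M_{k+1}-M_k=O\big((k+N)^{-1}\big). \tag{3.7}
$$

Define the residuals

$$
E_k=\ell(F(z_k))-\rho_k,\qquad E_k'=\frac{E_{k+1}-(1-\alpha_k)E_k}{\alpha_k(2-\alpha_k)},\qquad E_k''=E'_{k+1}-(1-\alpha_k)^2E_k' .
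$$

By (2.5),

$$
E_k'=\ell(R(z_k,\alpha_k))+O(s_k^{3d-1}). \tag{3.8}
$$

By (2.6) and (3.6),

$$
E_k''=(2\alpha_k+\alpha_{k+1})\,\ell(C_3(z_k))+4\alpha_{k+1}^2\,\ell(F_4(z_k))+O(s_k^{3d-1}).
$$

For $k\ge0$ we may therefore define

$$
\tilde t_{k+1}=\left(t_{k+1}^2-\frac{E_k''}{4\kappa^2s_k^{2d}\,\ell(F_4(z_k))}\right)^{1/2}
=\left(M_k\,\frac{2t_k+t_{k+1}}3\right)^{1/2}+O\big((k+N)^{-1}\big).
$$

Put $\tilde t_0=\tilde t_1$. For large $N$, all $\tilde t_k$ lie in $[\frac12,2]$. On this interval the square root has Lipschitz constant $1/\sqrt2<3/4$. By (3.7), there is thus a constant $K_0>0$ with

$$
|\tilde t_{k+2}-\tilde t_{k+1}|\le\frac{\frac34\Lambda+K_0}{k+N}.
$$

With $\Lambda=8K_0$ and $N\ge7$, this is at most $\Lambda/(k+1+N)$.

Put $\tilde z=\bar z$ if $\mathcal K$ is a point, and $\tilde z=z^\circ+\bar z-z_0$ if it is a ball. Since $\bar z-z_0=O(s_0)$, we have $\tilde z\in\mathcal K$ for large $N$. So $\omega\mapsto(\tilde z,\{\tilde t_k\},\{\tilde\delta_k\})$ maps $\Omega$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point.

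At the fixed point $E_k''=0$, that is, $E'_{k+1}=(1-\alpha_k)^2E_k'$ for all $k$. By (3.8), $E'_k\to\ell(F_2(\bar z))=0$. Since $\prod(1-\alpha_k)>0$, every $E_k'$ vanishes. Thus $E_{k+1}=(1-\alpha_k)E_k$, while $E_k\to\ell(F(\bar z))=0$. So every $E_k$ vanishes as well. □

Next we attach the blocking pair. For even $k$, consider the recursion

$$
\xi_{k+1}=(1-\tau_k)\xi_k,\qquad \zeta_{k+1}=(1+\tau_k-\alpha_k)\zeta_k+\alpha_k\hat\mu_k/\xi_k. \tag{3.9}
$$

For odd $k$, use the same recursion with $\xi$ and $\zeta$ interchanged.

**Lemma 3.4** *There is a constant $K$ such that the following holds for all large $N$. Let $\tau_k,\hat\mu_k,\xi_k,\zeta_k$ be continuous functions on $\Omega$ that satisfy (3.9) and*

$$
K\alpha_k\le\tau_k<1,\qquad 0\le\hat\mu_k\le(k+N)^{-10},\qquad 0<\xi_k,\zeta_k\le(k+N)^{-10}.
$$

*Then for some $\omega\in\Omega$ the points $(z_k,\xi_k,\zeta_k)$ are strictly feasible for $\mathrm{LP}(\bar z,a)$ and converge to $(\bar z,0,0)$. The step from the $k$-th point has length $\alpha_k$ along the direction (2.1) with $\hat\mu_k$ in place of $\sigma\mu$, and $\alpha_k=\tau_k\hat\alpha_k$. If $\mathcal K$ is a ball, then $z_0=z^\circ$.*

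**Proof:** Put $\Delta\xi_k=(\xi_{k+1}-\xi_k)/\alpha_k$, $\Delta\zeta_k=(\zeta_{k+1}-\zeta_k)/\alpha_k$ and

$$
V_k=J_{z_k}^{-1}(\hat\mu_ke+\Delta\xi_kY_kh)-\Delta\xi_k(h,0).
$$

Since $1/\alpha_k=O((k+N)^2)$, all three are $O((k+N)^{-8})$. For large $N$ we may apply Lemma 3.3 with

$$
\tilde\delta_k=\alpha_kV_k,\qquad \rho_k=\Delta\zeta_k-\ell(V_k).
$$

At the resulting $\omega$, put $\Delta z_k=F(z_k)+V_k$. Then $z_{k+1}=z_k+\alpha_k\Delta z_k$, and

$$
\Delta z_k+\Delta\xi_k(h,0)\in\mathcal Z,\qquad \Delta\zeta_k=\ell(\Delta z_k).
$$

So every increment satisfies the homogeneous form of (3.2). The limit $(\bar z,0,0)$ satisfies (3.2), and hence so does every point of the sequence.

The definition of $V_k$ and (3.9) give

$$
Y_k\Delta x_k+X_k\Delta y_k=\hat\mu_ke-X_kY_ke,\qquad \zeta_k\Delta\xi_k+\xi_k\Delta\zeta_k=\hat\mu_k-\xi_k\zeta_k .
$$

These are the Newton equations.

It remains to check the ratio test. The core components of $p$ and $q$ are bounded in absolute value by a constant $K>1$. One of the two remaining components is positive. The other equals $-\tau_k/\alpha_k\le-K$. Hence $\hat\alpha_k=\alpha_k/\tau_k$. □

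**Proof of Theorem 3.1:** Let $\mathcal K=\{\bar z\}$ be given by Lemma 3.2. We define the functions in Lemma 3.4 recursively, starting from a small constant $\xi_0=\zeta_0=\epsilon$.

For a general $\omega$, the point $(z_k,\xi_k,\zeta_k)$ need not be feasible. Let $\hat z_k$ be the point nearest to $z_k$ for which $(\hat z_k,\xi_k,\zeta_k)$ satisfies (3.2). It exists because $a\ne0$. It is an affine function of $(z_k,\xi_k,\zeta_k)$ and equals $\bar z$ at $(\bar z,0,0)$. It is therefore positive when $N$ is large and $\xi_k,\zeta_k$ are small.

Evaluate the given rule at the strictly feasible points $(\hat z_j,\xi_j,\zeta_j)$, $j\le k$. This defines $\tau_k$ and $\hat\mu_k=\sigma_k\mu_k$ continuously in $\omega$. Then (3.9) defines positive $\xi_{k+1}$ and $\zeta_{k+1}$.

By Assumption 2, $\hat\mu_k\le\Sigma\xi_k\zeta_k$. In (3.9), one variable is thus multiplied by at most $1-\tau_{\min}$ and the other by at most $(1+\tau_{\max})\exp(\Sigma\alpha_k)$. The roles alternate and $\sum\alpha_k\le1$, so by induction

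$$
\xi_k,\zeta_k\le2\epsilon\exp(\Sigma)\,\big[(1-\tau_{\min})(1+\tau_{\max})\big]^{\lfloor k/2\rfloor}.
$$

Choose $N$ large enough that also $K\alpha_k\le\tau_{\min}$, and then choose $\epsilon$ small. The recursion is then defined for all $k$, and Lemma 3.4 applies. At the resulting $\omega$ the points are feasible, so $\hat z_k=z_k$. They are therefore the iterates of Algorithm 1 under the given rule. □

Theorem 3.4 of [22] uses the conditions $\tau_k\to1$ and $\sigma_k\eta_k\to0$. The rule

$$
\tau_k=1-\frac1{k+3},\qquad \sigma_k=\frac1{(k+2)\eta_k}
$$

enforces both and centers at every step, yet Theorem 3.1 applies to it. It also applies to $\sigma_k=0$ with $\tau_k=\max(\tau,1-x_k^Ty_k)$ and $\frac12<\tau<1$. By Theorem 4.1 of [22], that rule is locally Q-quadratically convergent on (3.1). Capping $\alpha_k$ at one would change nothing, because all steps in our construction are small.

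## 4 The Threshold for Global Convergence

Since no fixed fraction is safe without centering, we ask how the fraction must shrink. It may shrink with the step to the boundary, as in [5], or with the iteration count. The following family allows both:

$$
\sigma_k=0,\qquad \tau_k=\theta\,\hat\alpha_k^{\,\nu}\,(k+1)^{-\gamma}. \tag{4.1}
$$

**Theorem 4.1** *Fix $\theta\in(0,1)$ and $\nu,\gamma\ge0$. For Algorithm 1 with the rule (4.1), the following are equivalent.*

1. *The gap tends to zero for every linear program and every strictly feasible starting point.*
2. *The gap tends to zero for every linear program and every starting point on its central path.*
3. *$\nu+2\gamma\ge1$ and $\gamma\le1$.*

The proof requires traps of arbitrarily high order.

**Lemma 4.1** *For every $d\ge2$ there are a core, a closed ball $\mathcal K$ of positive points with rational center $z^\circ$, and a continuous map $a(\cdot)$ such that $(\bar z,a(\bar z))$ is a trap of order $d$ for all $\bar z\in\mathcal K$.*

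**Proof:** The coefficient $\phi_j$ is a homogeneous polynomial of degree $j-2$ in $(S,T)$, equal to $T^{j-2}$ when $S=0$. Also, $\phi_4=P^2-ST$ is not a multiple of $P^2$. Hence the $d+3$ polynomials $\phi_2,\dots,\phi_{d+3},P^2$ are linearly independent.

Any pair $0<\pi_1<1<\pi_2$ is realized by the double block with $y_i=1/\pi_i$ and $x=(\pi_2-1,1-\pi_1)$. The corresponding points $(S,T)$ fill an open set. So there are $d+3$ rational double blocks on which the matrix of values of these polynomials is nonsingular. Add a single block with $x=y=1$ to obtain $z^\circ$.

On a small ball about $z^\circ$, the matrix stays nonsingular and every $f_lS_l$ stays positive. By Lemma 3.1, the equations

$$
\ell(C_2)=\dots=\ell(C_{d+2})=0,\qquad \ell(C_{d+3})=(-1)^{d+1},\qquad \ell(F_4)=1
$$

determine the entries of $a$ on the double blocks continuously. The equation $\ell(C_1)=0$ determines the last entry. □

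**Proof of Theorem 4.1:** Clearly 1 implies 2.

*3 implies 1.* The numbers $\alpha[p]_i$ and $\alpha[q]_i$ are at least $-\tau$ and have sum $-\alpha$. Therefore

$$
(1+\alpha[p]_i)(1+\alpha[q]_i)\ge(1-\tau)(1+\tau-\alpha)\ge(1-\tau^2)(1-\alpha).
$$

Thus $\eta_{k+1}\le\eta_k/(1-\tau_k^2)$, and (2.2) gives

$$
\hat\alpha_k\ge(n\eta_0)^{-1/2}\prod_{j<k}(1-\tau_j^2)^{1/2}. \tag{4.2}
$$

Suppose that $\sum\alpha_k<\infty$, and recall that $\alpha_k=\theta\hat\alpha_k^{1+\nu}(k+1)^{-\gamma}$. If $\sum\tau_k^2<\infty$, then $\hat\alpha_k$ is bounded away from zero by (4.2). This contradicts $\gamma\le1$. There are three cases.

If $\nu\ge1$, then $\tau_k^2\le\tau_k\hat\alpha_k=\alpha_k$, which is summable.

If $\nu=0$, then $\sum\tau_k^2<\infty$ unless $\gamma=\frac12$. For $\gamma=\frac12$, (4.2) bounds $\alpha_k$ below by a multiple of $(k+1)^{-(1+\theta^2)/2}$, which is not summable.

If $0<\nu<1$, apply Young's inequality to

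$$
\tau_k=\big(\theta\alpha_k^\nu(k+1)^{-\gamma}\big)^{1/(1+\nu)}. \tag{4.3}
$$

For each $\epsilon>0$ this gives a constant $K_\epsilon$ with

$$
\tau_k^2\le K_\epsilon\alpha_k+\epsilon(k+1)^{-2\gamma/(1-\nu)} .
$$

The right-hand side is summable when $\nu+2\gamma>1$. When $\nu+2\gamma=1$, we get $\sum_{j<k}\tau_j^2=o(\log k)$. Since $\tau_j\le\theta$, (4.2) gives $\hat\alpha_k\ge k^{-o(1)}$. As $\gamma<\frac12$, this again contradicts $\sum\alpha_k<\infty$.

*2 implies 3.* If $\gamma>1$, then $\sum\alpha_k<\infty$ from every starting point. So suppose that $\nu+2\gamma<1$. Choose $d$ so large that

$$
r=\frac{\nu d/(d-1)+\gamma}{1+\nu}<\frac12,
$$

and take $\mathcal K$ from Lemma 4.1. On $\Omega$, define $\tau_k$ by (4.3), let $\hat\mu_k=0$, and run (3.9) from $\xi_0=\zeta_0=\epsilon$.

We have $(\alpha_k/\tau_k)^{1+\nu}=\alpha_k(k+1)^\gamma/\theta=O(s_0)$. So $K\alpha_k\le\tau_k<1$ for large $N$. Fix such an $N$. From here on, constants may depend on $N$ and $\Lambda$.

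Uniformly on $\Omega$, the constraints on $\{t_k\}$ give

$$
\tau_k\asymp(k+1)^{-r},\qquad |\tau_{k+1}-\tau_k|=O\big((k+1)^{-1-r}\big).
$$

Over steps $k$ and $k+1$, each of $\xi$ and $\zeta$ is multiplied by at most $1-\tau_k\tau_{k+1}+|\tau_{k+1}-\tau_k|$. Hence there are $K_1,K_2>0$, independent of $\epsilon$, such that

$$
\xi_k,\zeta_k\le K_1\epsilon\exp(-K_2k^{1-2r}).
$$

Lemma 3.4 therefore applies for all small $\epsilon$. Since $\alpha_k=\tau_k\hat\alpha_k$, equation (4.3) is equivalent to (4.1). We obtain a linear program on which the rule (4.1), started at $(z^\circ,\epsilon,\epsilon)$, converges to a pair with positive gap.

It remains to center the starting point. We do this by repeating columns, a device used in [4] to reshape the central path. Since $z^\circ$ is rational, we may choose $\epsilon$ so that every $n_i=[x^\circ]_i[y^\circ]_i/\epsilon^2$ is an integer. Replace the $i$-th core column and its cost by $n_i$ copies. Give each copy the primal value $[x^\circ]_i/n_i$ and the slack $[y^\circ]_i$. All products now equal $\epsilon^2$.

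Assigning to each copy the components of $p$ and $q$ of its original solves the new Newton equations with $\sigma=0$. By uniqueness and induction, the steplengths and the gaps are unchanged. □

For $(\nu,\gamma)=(1,0)$ the step is $\theta\hat\alpha^2$, and the sufficiency is essentially due to Kojima, Megiddo and Mizuno [5]. Theorem 4.1 shows that, without centering, the exponent $2$ cannot be replaced by any smaller one. The case $(\nu,\gamma)=(0,0)$ shows that every fixed fraction fails on some linear program from a point on the central path.

## 5 A Necessary Condition for Failure

At the trap in (3.1), the weighted path stays in the boundary to fourth order. We now show that contact to third order is unavoidable. No nondegeneracy is assumed. In the statement, $\mathcal Z$ and $G$ refer to the whole program.

**Theorem 5.1** *Let Algorithm 1 be run with $\sigma_k=0$ and any fractions satisfying $\sum\tau_k=\infty$. Suppose that the gap does not tend to zero. Then:*

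1. *The iterates converge to a pair $z_*=(x_*,y_*)$ in which $x_*$ and $y_*$ have the same nonempty set $\mathcal I$ of zero components.*
2. *There is a polynomial curve $u(\varepsilon)\in\mathcal Z$ with $u(0)=0$, whose primal and dual components in $\mathcal I$ vanish identically, such that*
$$
G(z_*+u(\varepsilon))=(1-\varepsilon)G(z_*)+O(\varepsilon^4).
$$

We use the following bound of Stewart [13] and Todd [14].

**Lemma 5.1** *For each subspace $\mathcal V\subset\mathbf R^n$ there is a constant $\chi$ such that $\|v\|\le\chi\|v+Dw\|$ for all $v\in\mathcal V$, $w\in\mathcal V^\perp$ and positive diagonal $D$.*

**Proof of Theorem 5.1:** The sums $s_k=\sum_{j\ge k}\alpha_j$ are finite. Apply Lemma 5.1 to $\Delta x+XY^{-1}\Delta y=-x$ and to its dual counterpart. This gives $\|\Delta z_k\|=O(\|z_k\|)$, so the directions are bounded and the iterates converge.

If $[y_*]_i>0$, then $[q_k]_i$ is bounded. So is $[p_k]_i=-1-[q_k]_i$, and hence $[x_*]_i>0$. The converse is symmetric. If $\mathcal I$ were empty, $\hat\alpha_k$ would be bounded away from zero, contrary to $\sum\tau_k=\infty$. This proves part 1.

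*Reduction to the vanishing variables.* Write the constraint matrix as $[A_0\ \ A_1]$, where $A_1$ contains the columns in $\mathcal I$. Take $A_0$ as the core. It is nonempty because the gap is positive, and the constructions of Section 2 do not require it to have full rank. Denote the core iterates by $z_k\to\bar z>0$ and the other variables by the vectors $\xi_k,\zeta_k\to0$.

Let $\mathcal U=\{\xi:A_1\xi\in\operatorname{range}A_0\}$. Choose a matrix $H$ with $A_0H=A_1$ on $\mathcal U$ and $H=0$ on $\mathcal U^\perp$. Put $\ell(u)=H^Tu_y$. A direction satisfies the homogeneous linear constraints exactly when

$$
\Delta\xi\in\mathcal U,\qquad \Delta z+(H\Delta\xi,0)\in\ker A_0\times\operatorname{range}A_0^T,\qquad \Delta\zeta-\ell(\Delta z)\in\mathcal U^\perp .
$$

It suffices to prove that $\ell(F_j(\bar z))=0$ for $j=1,2,3$. For then $\varepsilon C_1+\varepsilon^2C_2+\varepsilon^3C_3$, extended by zeros, is the required curve.

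On the core let $D=(XY^{-1})^{1/2}$, and let $\hat P$ be the orthogonal projector onto $\operatorname{range}DA_0^T$. Eliminating $\Delta z$ from the Newton equations gives

$$
\Delta z=F(z)+O(\|\Delta\xi\|),\qquad \Delta\zeta\in r+M\Delta\xi+\mathcal U^\perp, \tag{5.1}
$$

where $r=\ell(F(z))$ and $M=H^TD^{-1}\hat PD^{-1}H$. The matrix $M$ is symmetric, positive semidefinite and continuous in $z$. Its range is the fixed subspace $\mathcal R=H^T\operatorname{range}A_0^T\subset\mathcal U$, which contains $r$. With $\mathcal V=\mathcal U\cap\mathcal R^\perp$, we have $\Delta\zeta\in\mathcal V^\perp$.

*Size of the vanishing variables.* Since $[p]_i[q]_i\le\frac14$,

$$
r^T\Delta\xi+\Delta\xi^TM\Delta\xi=\Delta\xi^T\Delta\zeta\le\tfrac14\xi^T\zeta .
$$

So the projection $\xi^\flat$ of $\Delta\xi$ on $\mathcal R$ is $O(\|r\|+\|\xi\|+\|\zeta\|)$. The same bound holds for $\zeta^\flat=r+M\Delta\xi$. With $W=\operatorname{diag}([\xi]_i/[\zeta]_i)$,

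$$
(\Delta\xi-\xi^\flat)+W\Delta\zeta=-\xi-\xi^\flat,\qquad (\Delta\zeta-\zeta^\flat)+W^{-1}\Delta\xi=-\zeta-\zeta^\flat .
$$

Lemma 5.1, applied to $\mathcal V$ and to $\mathcal U^\perp$, extends the bound to $\Delta\xi$ and $\Delta\zeta$.

Let $m_k=\sup_{i\ge k}\|r_i\|$ and $n_k=\sup_{i\ge k}(\|\Delta\xi_i\|+\|\Delta\zeta_i\|)$. Then $\|\xi_k\|+\|\zeta_k\|\le s_kn_k$, so $n_k=O(m_k+s_kn_k)$. For large $k$, therefore,

$$
\|\Delta\xi_k\|+\|\Delta\zeta_k\|=O(m_k),\qquad \|\xi_k\|+\|\zeta_k\|=O(s_km_k). \tag{5.2}
$$

*The direction of $r_k$ converges.* Suppose that $j\le3$ is the first index with $\ell(F_j(\bar z))\ne0$. We claim that

$$
r_k=\vartheta_k(\bar r+o(1)),\qquad 0\ne\bar r\in\mathcal R,\qquad \vartheta_k\asymp s_k^{j-1}. \tag{5.3}
$$

This is clear for $j=1$. For $j\ge2$ we have $m_k=O(s_k)$, and hence $z_k=\bar z-s_kF(\bar z)+O(s_k^2)$. By (2.5), (5.1) and (5.2),

$$
r_{k+1}-r_k=\alpha_k\big[(2-\alpha_k)\,\ell(R(z_k,\alpha_k))+O(m_k)\big].
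$$

For $j=2$, summation gives $r_k=-2s_k\ell(F_2(\bar z))+O(s_k^2)$.

For $j=3$, summation first gives $m_k=O(s_k^2)$. By (2.4), $\ell(R(z_k,\alpha_k))=(2\alpha_k-6s_k)\ell(F_3(\bar z))+O(s_k^2)$. Summing again,

$$
r_k=\Big(\sum_{i\ge k}\alpha_i(12s_i-4\alpha_i)\Big)\,\ell(F_3(\bar z))+O(s_k^3).
$$

The sum lies between $4s_k^2$ and $12s_k^2$. This proves (5.3).

*The contradiction.* Let $\bar M=M(\bar z)$. The convex quadratic $\frac12\xi^T\bar M\xi-\bar r^T\xi$ is bounded below, so it attains its minimum on $\{\xi\in\mathcal U:\xi\ge0\}$. The optimality conditions give $\xi^*,\zeta^*\ge0$ with

$$
\xi^*\in\mathcal U,\qquad \zeta^*\in\bar M\xi^*-\bar r+\mathcal U^\perp,\qquad \xi^{*T}\zeta^*=0 .
$$

They are not both zero, because $0\ne\bar r\in\mathcal U$. Thus $\zeta^{*T}\xi_k+\xi^{*T}\zeta_k$ is positive and tends to zero. Consequently

$$
L_k=\zeta^{*T}\Delta\xi_k+\xi^{*T}\Delta\zeta_k<0
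$$

for infinitely many $k$.

By (5.2) and (5.3), $(\Delta\xi_k,\Delta\zeta_k)/\vartheta_k$ converges along a subsequence of these $k$ to some $(\xi',\zeta')$. The limit satisfies $\xi'\in\mathcal U$, $\zeta'\in\bar r+\bar M\xi'+\mathcal U^\perp$ and $\xi'^T\zeta'\le0$. Hence

$$
0\le(\xi'+\xi^*)^T\bar M(\xi'+\xi^*)=(\xi'+\xi^*)^T(\zeta'+\zeta^*)=\xi'^T\zeta'+\lim L_k/\vartheta_k\le0 .
$$

It follows that $\xi'+\xi^*\in\mathcal V$ and $\zeta'+\zeta^*\in\mathcal U^\perp$. Since $\Delta\xi_k\in\mathcal U$ and $\Delta\zeta_k\in\mathcal V^\perp$,

$$
L_k=-\zeta'^T\Delta\xi_k-\xi'^T\Delta\zeta_k .
$$

If $[\xi']_i\ne0$, then $|[\Delta\xi_k]_i|/[\xi_k]_i\to\infty$ along the subsequence, by (5.2). Since $p+q=-e$, the component $[\Delta\zeta_k]_i$ eventually has the sign opposite to that of $[\xi']_i$. The same holds with $\xi$ and $\zeta$ interchanged. So $L_k\ge0$ for large $k$ in the subsequence, which is a contradiction. □

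Theorem 5.1 gives a precise sense to the remark in [22] about mild nonlinearity. Because $G$ is quadratic, the damped Newton steps involve only the Taylor coefficients of the weighted path until $F_4$ appears. Failure is possible only where all the earlier terms are tangent to the boundary.

## 6 Concluding Remarks

The view of centering in [22] as a globalization strategy for Newton's method is justified in a strong sense. Without centering, no fixed step fraction gives global convergence. Nondegeneracy, a small perturbation of the data, or a central starting point does not by itself repair this. Within the family (4.1), Theorem 4.1 says exactly how much the steps must be shortened instead.

Our results concern feasible iterates, a common primal and dual steplength, and exact arithmetic. They say nothing against rules that keep $\sigma_k$ bounded away from zero as long as the gap is. The bad starting points come from a fixed point theorem and are not given in closed form. Theorem 5.1 suggests that they are rare, which would agree with the experiments in [22]. We have not proved that they form a set of measure zero, and we leave open whether the uncentered method converges from almost every starting point.

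## References

[1] S. Aubry and G. Abramovici. Chaotic trajectories in the standard map. The concept of anti-integrability. *Physica D*, 43:199–219, 1990.

[2] H. Bruin, R. Fokkink, G. Gu, and C. Roos. On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108, 2014.

[3] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Appl. Numer. Math.*, 59:1110–1119, 2009.

[4] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 21:851–865, 2006.

[5] M. Kojima, N. Megiddo, and S. Mizuno. Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. *Math. Prog.*, 59:1–21, 1993.

[6] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 29–47. Springer, 1989.

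[7] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, 7:34–46, 1997.

[8] N. Megiddo. Pathways to the optimal set in linear programming. In N. Megiddo, editor, *Progress in Mathematical Programming*, pages 131–158. Springer, 1989.

[9] S. Mehrotra. Quadratic convergence in a primal-dual method. *Math. Oper. Res.*, 18:741–751, 1993.

[10] S. Mizuno and A. Nagasawa. A primal-dual affine-scaling potential-reduction algorithm for linear programming. *Math. Prog.*, 62:119–131, 1993.

[11] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 15:191–214, 1990.

[12] M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. Oper. Res.*, 24:149–175, 1999.

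[13] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[14] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[15] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 5:525–551, 1995.

[16] L. Tunçel. Constant potential primal-dual algorithms: a framework. *Math. Prog.*, 66:145–159, 1994.

[17] R. J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Math. Oper. Res.*, 20:163–174, 1995.

[18] R. J. Vanderbei, M. S. Meketon, and B. A. Freedman. A modification of Karmarkar's linear programming algorithm. *Algorithmica*, 1:395–407, 1986.

[19] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Prog.*, 88:565–574, 2000.

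[20] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang. A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. *Math. Prog.*, 59:151–162, 1993.

[21] Y. Zhang and R. A. Tapia. A superlinearly convergent polynomial primal-dual interior-point algorithm for linear programming. *SIAM J. Optim.*, 3:118–133, 1993.

[22] Y. Zhang, R. A. Tapia, and J. E. Dennis. On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. *SIAM J. Optim.*, 2:304–324, 1992. Theorem numbers refer to Technical Report TR90-6, Rice University, revised 1991.
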